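# Nearly Black Objects, One Coordinate at a Time

Claude

*Autonomous unpublished manuscript*

### Abstract

A nonnegative vector, at most a fraction $\epsilon$ of whose entries are nonzero, is observed in Gaussian white noise of known variance $\sigma^2$. Donoho, Johnstone, Hoch and Stern expressed the minimax mean squared error, maximized over the dimension, in terms of Fisher information. They showed that it is asymptotic to $2\sigma^2\epsilon\log(1/\epsilon)$ as $\epsilon\to0$, and that the minimum $l_1$ rule attains this value asymptotically.

We give a short, self-contained proof of the full theorem. The passage from one dimension to many rests on a single inequality, obtained by leaving out one coordinate. We need no minimax theorem, no truncation or conditioning of priors, and no continuity property of Fisher information. The same inequality yields the known sharp constant when the number of nonzero entries stays bounded. We also assemble from known ingredients a brief proof of the same authors' superresolution theorem for low-frequency discrete Fourier data.

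**Key Words and Phrases.** Minimax Decision Theory. Sparsity. Positivity Constraints. Leave-One-Out. Fisher Information. Super-Resolution.

## 1 Introduction

Many recovery problems concern an object $x\in\mathbb R^n$ known to be nonnegative and zero in most coordinates. The data take the form

$$y=Kx+z, \tag{1}$$

with $K$ a known matrix and $z$ noise. Donoho, Johnstone, Hoch and Stern [5] called such objects *nearly black*, and proved two results on what this knowledge is worth.

- (A) For $K$ the identity and $z$ Gaussian white noise, their Theorem 1 evaluates the minimax risk and shows that the minimum $l_1$ rule nearly attains it when the object is very sparse.
- (B) For $K$ consisting of the $m$ lowest-frequency Fourier rows, $m$ odd, their Theorem 3 shows that a nonnegative object with fewer than $m/2$ nonzero entries can be stably recovered.

Result (A) is our main subject. Since [5] singles out (B) as its main result on superresolution, we prove that as well.

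The proof of (A) in [5] follows the minimax Bayes method of Pinsker [15], set out at length by Johnstone [11]. The upper bound uses the minimax theorem and a comparison of exchangeable priors with product priors. The lower bound is harder, because a product prior does not respect the sparsity constraint. So one lowers the sparsity level, truncates the prior, conditions it on the constraint, and shows that the posterior mean hardly moves. Two further limits then undo the first two changes.

Later work retains these features or substitutes another prior. Butucea, Ndaoud, Stepanova and Tsybakov [4] condition a product prior under Hamming loss, and pay an additive remainder. Priors made of independent blocks, with one spike in each, give sharp constants for very sparse objects [9,11,14], but those arguments do not provide the exact formula at fixed $\epsilon$. The scalar problem is treated in [6] through the minimax theorem.

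We make three points.

[I] *The product prior can be left as it is.* We count the error in coordinate $i$ only when the *other* coordinates leave room for one more nonzero entry. This event guarantees the constraint and is independent of coordinate $i$. The lower bound follows in one display.

[II] *The minimax rule can be obtained directly,* as a pointwise limit of scalar Bayes rules. Fatou's lemma bounds its risk.

[III] *No second prior is needed for bounded sparsity.* The inequality in [I] remains useful even when the prior usually violates the constraint.

Section 2 states the results on estimation, and Section 3 the result on superresolution. Section 4 separates what is new from what is borrowed. All proofs are in Section 5.

## 2 Estimation in White Noise

Let

$$y_i=x_i+z_i,\qquad i=1,\dots,n, \tag{2}$$

where the $z_i$ are independent $N(0,\sigma^2)$ and $\sigma>0$ is known. A *rule* is a measurable map $\delta:\mathbb R^n\to\mathbb R^n$. Its loss is $\mathrm{MSE}(\delta(y),x)=n^{-1}\|\delta(y)-x\|_2^2$.

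### 2.1 The Minimax Risk

**Definition 1** *$X_n(\epsilon)$ is the set of nonnegative vectors in $\mathbb R^n$ with at most $n\epsilon$ nonzero entries. $\mathcal F_\epsilon$ is the set of probability distributions on $[0,\infty)$ with mass at least $1-\epsilon$ at $0$.*

As in [5], put

$$M_n(\delta,\epsilon)=\sup_{x\in X_n(\epsilon)}E\,\mathrm{MSE}(\delta(y),x),\qquad M_n(\epsilon)=\inf_\delta M_n(\delta,\epsilon),\qquad M(\epsilon)=\sup_nM_n(\epsilon).$$

The minimum $l_1$ rule $\delta_\lambda$, $\lambda\ge0$, replaces each $y_i$ by $\max(0,y_i-\lambda)$. Its best guarantee is

$$M(l_1,\epsilon)=\inf_\lambda\sup_nM_n(\delta_\lambda,\epsilon).$$

Write $\phi$ and $\Phi$ for the standard normal density and distribution, and $I(G)=\int (g')^2/g$ for the Fisher information of a distribution with density $g$.

**Theorem 1** ([5, Theorem 1]) *In model (2), for $0<\epsilon<1$,*

$$M(\epsilon)=\sigma^2\sup\{1-I(\Phi*F):F\in\mathcal F_\epsilon\}. \tag{3}$$

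*As $\epsilon\to0$,*

$$M(\epsilon)=2\sigma^2\epsilon\log(1/\epsilon)\,(1+o(1)), \tag{4}$$

$$M(l_1,\epsilon)/M(\epsilon)\to1, \tag{5}$$

*and the threshold attaining $M(l_1,\epsilon)$ satisfies $\lambda^2(\epsilon)\sim2\sigma^2\log(1/\epsilon)$.*

Formula (3) also holds in the degenerate cases $\epsilon=0$ and $\epsilon=1$; see the end of Section 5.2.1.

### 2.2 Leaving Out One Coordinate

Every lower bound on $M_n(\epsilon)$ in this paper comes from the next inequality. Let $Bin(n,p)$ denote a binomial random variable.

**Proposition 1** *In model (2), let $0<\epsilon\le1$ and $k=\lfloor n\epsilon\rfloor$. Let $F$ be any probability distribution on $[0,\infty)$, and put $p=1-F\{0\}$. Then*

$$M_n(\epsilon)\,P\{Bin(n,p)\le k\}\ \ge\ \sigma^2\,(1-I(\Phi*F))\,P\{Bin(n-1,p)\le k-1\}. \tag{6}$$

There is no remainder term, $F$ need have no moments, and $p$ may exceed $\epsilon$. The last freedom gives the finite-dimensional form in which (4) is usually quoted [9,11].

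**Theorem 2** *In model (2), uniformly over integers $1\le k<n$ as $k/n\to0$,*

$$n\,M_n(k/n)=2\sigma^2k\log(n/k)\,(1+o(1)).$$

## 3 Super-Resolution

Index the coordinates by $i=0,\dots,n-1$, where $n\ge2$, and let $m=2s+1\le n$. Let $K$ have the $m$ rows

$$n^{-1/2}\cos(2\pi ij/n)\quad(0\le j\le s),\qquad n^{-1/2}\sin(2\pi ij/n)\quad(1\le j\le s).$$

For $x\ge0$, let $C(K,x)\in[0,\infty]$ be the least constant such that

$$\|x'-x\|_1\le C\,\|K(x'-x)\|_2\quad\text{for all }x'\ge0,$$

with $C(K,x)=\infty$ if no finite constant works.

**Theorem 3** ([5, Theorem 3], with an explicit constant) *Let $K$ be as above.*

*(1) If $x\ge0$ has $r\le(m-1)/2$ nonzero entries, then $C(K,x)\le\sqrt{8n}\,(n/2)^{2r}$.*

*(2) If $(m+1)/2$ divides $n$, some $x\ge0$ with $(m+1)/2$ nonzero entries has $C(K,x)=\infty$.*

*(3) If $x\ge0$ has more than $m$ nonzero entries, then $C(K,x)=\infty$.*

In [5], part (1) comes from a compactness reduction and a sign-counting lemma adapted from Logan [12]. Uniqueness for noiseless data was later proved with a nonnegative polynomial vanishing on the support [7,8]. Morgenshtern and Candès [13, Lemma 1] showed that a polynomial vanishing where the error is negative, lowered by a constant, gives stability directly. We apply their device to the classical product of squared sines. The resulting constant is crude, but no separation of the spikes is needed.

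## 4 Summary

The main simplification is Proposition 1. It replaces the lowered sparsity level, the truncation, the conditioned prior, the comparison of posterior means and the continuity of Fisher information used in [5]. Revealing all coordinates but one is an old idea, familiar from Assouad's lemma [1]. We know of no earlier use of the events $A_i$ of Section 5.1 to dispose of the sparsity constraint.

The upper bound in (3) takes one paragraph in place of the minimax theorem and the reduction to product priors. Perturbing a least favorable distribution is classical; compare Huber [10], and Bickel [2] for a closely related problem. We perturb a maximizing sequence instead, so we need neither a maximizer nor a derivative of the Bayes risk.

The remaining ingredients are known, and are reproved here. Identity (7) is due to Brown [3]. The two-point calculation is a form of those in [2,5] and [14, Lemma 3]. The threshold bound shortens that of [5]. For Theorem 3 we claim only a convenient assembly of the ideas credited in Section 3.

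## 5 Proofs

By rescaling we take $\sigma=1$. Let $\theta\sim F$ and $Z\sim N(0,1)$ be independent, and put $Y=\theta+Z$. For a scalar rule $d$, define

$$r(d,F)=E\,(d(Y)-\theta)^2,\qquad b(F)=\inf_d r(d,F).$$

The density of $Y$ is $f(y)=\int\phi(y-\theta)\,dF(\theta)$. Differentiating under the integral gives $E\{Z\mid Y\}=-f'(Y)/f(Y)$. Since $d(Y)-\theta=Z-(Y-d(Y))$, the best rule is the one for which $Y-d(Y)=E\{Z\mid Y\}$. Thus, for every $F$, the Bayes rule and its risk are

$$d_F(y)=y+\frac{f'(y)}{f(y)},\qquad b(F)=EZ^2-E\,(E\{Z\mid Y\})^2=1-I(\Phi*F). \tag{7}$$

### 5.1 Proof of Proposition 1

Draw $x_1,\dots,x_n$ independently from $F$, and independently of the noise. Define

$$A=\{x\in X_n(\epsilon)\},\qquad A_i=\{x_j\ne0\text{ for at most }k-1\text{ indices }j\ne i\}.$$

Then $A_i\subset A$, whatever the value of $x_i$. Hence for any rule $\delta$, with components $\hat x_i$,

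$$M_n(\delta,\epsilon)\,P(A)\ \ge\ E\big[1_A\,\mathrm{MSE}(\delta(y),x)\big]\ \ge\ \frac1n\sum_{i=1}^nE\big[1_{A_i}(\hat x_i-x_i)^2\big]\ \ge\ b(F)\,P(A_1).$$

For the last step, condition on $(x_j,z_j)_{j\ne i}$. This fixes $1_{A_i}$, makes $\hat x_i$ a function of $y_i$ alone, and leaves the law of $(x_i,z_i)$ unchanged. The conditional mean of $(\hat x_i-x_i)^2$ is therefore at least $b(F)$.

Now $P(A)$ and $P(A_1)$ are the two binomial probabilities in (6). Take the infimum over $\delta$ and use (7). ∎

### 5.2 Proof of Theorem 1

#### 5.2.1 The Exact Formula

Put $B=\sup\{b(F):F\in\mathcal F_\epsilon\}\le1$. By (7), we must show that $M(\epsilon)=B$.

Fix $F\in\mathcal F_\epsilon$, so that $p\le\epsilon$, and let $n\to\infty$ in (6). If $p<\epsilon$, both probabilities tend to $1$ by the law of large numbers. If $p=\epsilon$, both tend to $1/2$ by the central limit theorem. In either case $M(\epsilon)\ge b(F)$, so

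$$M(\epsilon)\ge B. \tag{8}$$

For the reverse inequality, apply the rule $d$ of Lemma 1 below to each coordinate. Its expected loss at $x\in X_n(\epsilon)$ is $r(d,G)$, where $G$ is the empirical distribution of $x_1,\dots,x_n$. As $G\in\mathcal F_\epsilon$, we get $M_n(\epsilon)\le B$ for every $n$, and (3) follows.

**Lemma 1** *For $0<\epsilon<1$ there is a scalar rule $d$ with $r(d,G)\le B$ for all $G\in\mathcal F_\epsilon$.*

**Proof.** Choose $F_j\in\mathcal F_\epsilon$ with $b(F_j)\ge B-j^{-2}$. By Helly's selection theorem, the $F_j$ converge vaguely along a subsequence to a measure $F_\infty$ of mass at most $1$. All limits below are along this subsequence. Put $f=\phi*F_\infty$. Since $\phi$ and $\phi'$ are continuous and vanish at infinity, $\phi*F_j\to f$ and $(\phi*F_j)'\to f'$ pointwise. In particular $f\ge(1-\epsilon)\phi>0$, and we may define $d(y)=y+f'(y)/f(y)$.

Given $G\in\mathcal F_\epsilon$, let

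$$H_j=(1-j^{-1})F_j+j^{-1}G\in\mathcal F_\epsilon,$$

and let $d_j$ be its Bayes rule. The $H_j$ have the same vague limit $F_\infty$, so $d_j\to d$ pointwise by (7). As $r(d_j,F_j)\ge b(F_j)$,

$$B\ \ge\ b(H_j)=(1-j^{-1})\,r(d_j,F_j)+j^{-1}r(d_j,G)\ \ge\ (1-j^{-1})B-j^{-2}+j^{-1}r(d_j,G).$$

Thus $r(d_j,G)\le B+j^{-1}$, and Fatou's lemma gives $r(d,G)\le B$. ∎

At $\epsilon=0$ both sides of (3) vanish. At $\epsilon=1$, (6) and the rule $\delta(y)=y$ give $B\le M(1)\le1$. Here $B=1$, because $I(\Phi*F)\le I(F)$, which tends to $0$ when a distribution of finite information is dilated.

#### 5.2.2 The Asymptotic Lower Bound

Put $L=\sqrt{2\log(1/\epsilon)}$. Fix $0<c<1$, and let $F$ have mass $\epsilon$ at $\mu=cL$ and mass $1-\epsilon$ at $0$. The ratio $d_F(y)/\mu$ is the posterior probability that $\theta=\mu$. It lies in $[0,1]$ and is at most the posterior odds. So for each fixed $Z$, as $\epsilon\to0$,

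$$\frac{d_F(\mu+Z)}{\mu}\ \le\ \frac{\epsilon\,\phi(Z)}{(1-\epsilon)\,\phi(\mu+Z)}=\frac{\exp\{cLZ-(1-c^2)L^2/2\}}{1-\epsilon}\ \to\ 0 .$$

Keeping only the error made when $\theta=\mu$, and using bounded convergence,

$$b(F)\ \ge\ \epsilon\mu^2\,E\Big(1-\frac{d_F(\mu+Z)}{\mu}\Big)^2=2c^2\epsilon\log(1/\epsilon)\,(1+o(1)). \tag{9}$$

Since $c<1$ is arbitrary, (8) gives

$$M(\epsilon)\ge\epsilon L^2(1+o(1)). \tag{10}$$

#### 5.2.3 The $l_1$ Rule and Its Threshold

At a coordinate with mean $\theta\ge0$, the error of $\delta_\lambda$ is $\max(-\theta,Z-\lambda)$. As $\theta$ runs from $0$ to $\infty$, the square of this error increases from $(Z-\lambda)_+^2$ to $(Z-\lambda)^2$. The worst case is therefore approached by sending $\lfloor n\epsilon\rfloor$ entries to infinity. Since $\sup_n\lfloor n\epsilon\rfloor/n=\epsilon$, monotone convergence gives

$$\sup_nM_n(\delta_\lambda,\epsilon)=R(\lambda):=(1-\epsilon)\,E(Z-\lambda)_+^2+\epsilon(1+\lambda^2). \tag{11}$$

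Now $\phi(u+L)\le e^{-L^2/2}\phi(u)=\epsilon\,\phi(u)$ for $u\ge0$, so

$$E(Z-L)_+^2=\int_0^\infty u^2\phi(u+L)\,du\le\epsilon/2 .$$

Consequently

$$M(\epsilon)\le M(l_1,\epsilon)\le R(L)\le\epsilon(L^2+2). \tag{12}$$

Together with (10), this proves (4) and (5). Lemma 1 was not needed for either.

The function $R$ is continuous and strictly convex, and it tends to infinity. It thus has a unique minimizer $\lambda=\lambda(\epsilon)$ on $[0,\infty)$, and each of the two terms of $R(\lambda)$ is at most $\epsilon(L^2+2)$.

The second term gives $\lambda^2\le L^2+1$. For the first,

$$E(Z-\lambda)_+^2\ge P\{\lambda+1\le Z\le\lambda+2\}\ge\phi(\lambda+2),$$

so $(1-\epsilon)\phi(\lambda+2)\le e^{-L^2/2}(L^2+2)$. Taking logarithms, $(\lambda+2)^2\ge L^2-O(\log L)$. Hence $\lambda^2\sim L^2$. ∎

### 5.3 Proof of Theorem 2

Put $\epsilon=k/n$. The upper bound is (12). For the lower bound, fix $T>1$ and $0<c<1$. For $\epsilon<1/T$, let $F$ be the two-point prior of Section 5.2.2 with $p=T\epsilon$ in place of $\epsilon$.

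In the notation of Section 5.1, $A\setminus A_1$ can occur only if $x$ has exactly $k$ nonzero entries. Thus

$$P(A)-P(A_1)\le P\{Bin(n,p)=k\}=\frac{np}{k}\,P\{Bin(n-1,p)=k-1\}\le T\,P(A_1).$$

By (6) and (9),

$$M_n(\epsilon)\ \ge\ \frac{b(F)}{1+T}\ \ge\ \frac{c^2\,T}{1+T}\;2\epsilon\log(1/\epsilon)\,(1+o(1)).$$

The $o(1)$ depends on $k$ and $n$ only through $\epsilon$. Let $\epsilon\to0$, and then $c\to1$ and $T\to\infty$. ∎

### 5.4 Proof of Theorem 3

#### 5.4.1 (1): Stable Recovery

Let $x'\ge0$ and $v=x'-x$. The set $S=\{i:v_i<0\}$ lies in the support of $x$, so $|S|\le r\le s$. Put

$$w_i=2\prod_{a\in S}\frac{\sin^2(\pi(i-a)/n)}{\sin^2(\pi/n)}-1 .$$

Then $w_i=-1$ on $S$ and $w_i\ge1$ off $S$. Each factor is a trigonometric polynomial of degree one in $2\pi i/n$, so $w$ has degree at most $s$, and $w=K^Tu$ for some $u$. Therefore

$$\|v\|_1\le\langle w,v\rangle=\langle u,Kv\rangle\le\|u\|_2\,\|Kv\|_2 .$$

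To bound $u$, note that the rows of $K$ are orthogonal, with squared lengths at least $1/2$. Also $\sin(\pi/n)\ge2/n$, so $|w_i|\le2(n/2)^{2r}$. Hence $\|u\|_2\le\sqrt2\,\|w\|_2\le\sqrt{8n}\,(n/2)^{2r}$.

#### 5.4.2 (2) and (3): Failure of Uniqueness

In both cases it suffices to find $x'\ge0$ with $x'\ne x$ and $Kx'=Kx$.

For (2) we use the comb of [5]. Put $l=s+1$. Then $n/l\ge2$, because $l$ divides $n$ and $n\ge\max(2,2l-1)$. Let $x$ be the indicator of the multiples of $n/l$, and let $x'\ne x$ be its cyclic shift by one place. Both have period $n/l$, so their Fourier coefficients at frequencies $1,\dots,l-1$ vanish. Both have sum $l$. Thus $Kx'=Kx$.

For (3), the columns of $K$ indexed by the support of $x$ are linearly dependent. So $Kv=0$ for some $v\ne0$ carried by that support. Take $x'=x+tv$ with $t>0$ small. ∎
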